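# Shadow-Price Learning without E-Stability in Compact Concave Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans and McGough (2018) prove that an agent who forecasts her own shadow prices by regression learns, locally, to solve a linear-quadratic problem. We study nonlinear economies made up of such agents. There are finitely many price takers with smooth concave problems, shocks are Markov, and all variables, including shadow prices, lie in compact sets. Each agent uses least squares or a stochastic gradient rule. Her regressors can approximate any continuous function of her observations, which include her current decision and forecast. We show that, from any initial beliefs, the empirical distribution of the economy's path almost surely approaches the set of stationary rational expectations equilibria, sunspot equilibria included. No condition of expectational stability, monotonicity or efficiency is needed. In quasi-linear economies without distortions, with a common discount factor, traded capital and public persistent shocks, the average loss of surplus vanishes even though no agent observes another's state.

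JEL Classifications: C62; D50; D83; D84

Key Words: Learning, Shadow Prices, General Equilibrium, Expectational Stability

## 1 Introduction

A rational expectations equilibrium (REE) requires each agent to hold correct beliefs about prices and to solve an infinite-horizon problem under those beliefs. Evans and McGough (2018), hereafter EM, replace both requirements with one routine, which they call shadow-price (SP) learning. The agent forecasts the value of a unit of tomorrow's state and chooses her control to balance that value against today's return. She then computes the implied value of a unit of today's state and adds it to her data.

EM prove that this routine converges to the optimal policy for one agent with a linear-quadratic problem. Their result is local and uses a projection facility to keep the estimates near the solution. For nonlinear problems, and for markets in which learning moves prices, they report simulations.

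The question for macroeconomics is whether an economy of such agents reaches equilibrium. The usual answer is conditional. Convergence is governed by expectational stability (E-stability), which must be checked model by model and can fail.

We show that no such condition is needed when the regressors are rich enough. Consider any economy with finitely many price takers, smooth concave individual problems, Markov shocks and compact ranges for all variables. Markets may be incomplete or distorted, and agents may differ in preferences, information and learning rules. Suppose that each agent's regressors can approximate any continuous function of what she has observed, including her current decision and forecast. Our main result, Theorem 2, is that almost surely every limit point of the empirical distribution of the path is a stationary REE for the given information structure. This holds from all initial beliefs. No agent forecasts a market price, experiments, or solves a dynamic program.

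The reason lies in the timing that EM chose. Their agent's forecast depends on tomorrow's state, and so on the decision that she bases on the forecast. The forecast is therefore itself a function of variables on which she can regress. A rich regression then competes with every small correction of its own forecast, and it can keep up with all of them only if its errors are orthogonal to the agent's information. These errors are her Euler equation errors. By concavity, their orthogonality implies that her plan is optimal.

Two consequences make the limit more definite. If all stationary equilibria obey the same continuous recursive law, that law is learned globally. In undistorted quasi-linear economies with a common discount factor, learning maximizes surplus, provided that persistent shocks are public and that either capital is traded or forecasts are public.

The results have three main limits.

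- Convergence concerns long-run frequencies. We do not show that the regression coefficients converge, or that outcomes are near equilibrium at every late date.
- The limit may be a sunspot equilibrium.
- Compactness supplies the transversality condition, so our theorems do not contain EM's result for unbounded linear-quadratic problems.

Section 2 discusses earlier work and explains the mechanism. Section 3 gives the main results. Section 4 treats regressions without lags, efficiency and the relation to E-stability. Sections 5 and 6 give applications to incomplete markets and to investment, and Section 7 concludes. All proofs are in Appendix A.

## 2 Background and Motivation

### 2.1 Learning and convergence to equilibrium

Marcet and Sargent (1989) and Evans and Honkapohja (2001) study least-squares learning through a differential equation for beliefs, whose stability is a hypothesis. Chen and White (1998) allow nonparametric forecasting models, again under a stability condition. In linear models, determinacy implies E-stability under some informational assumptions (McCallum, 2007) and fails to do so under others (Bullard and Eusepi, 2014).

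In control theory, learning the gradient of the value function is known as dual heuristic programming; see Fairbank and Alonso (2011). Nascimento and Powell (2013) prove that concavity removes the need for exploration when the endogenous state is a scalar. These results concern one decision maker.

Convergence without a stability hypothesis has been obtained from procedures of other kinds. Norman (2012) uses hypothesis testing, and Tourky and Yannelis (2026) find static Walrasian equilibria from price quotations that visit the whole simplex.

The closest results come from game theory. Foster and Vohra (1997) show that calibrated forecasts lead to correlated equilibrium. Kakade and Foster (2008) and Foster and Hart (2021) obtain Nash equilibria of a static game from a public forecast that solves a fixed-point problem each period. Vovk (2007) uses such fixed points to make forecast errors orthogonal to a space of test functions. We borrow from this work the idea that a within-period fixed point can take the place of stability. Here the fixed point is the temporary equilibrium, the forecasts come from ordinary regressions, and the agents face infinite-horizon problems.

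Several other ingredients are known.

- Foster and Hart (2023) and Błasiok, Gopalan, Hu, and Nakkiran (2023) relate calibration to the impossibility of improving a forecast by adjusting it. A related orthogonality property appears in the self-tuning regulator of Åström and Wittenmark (1973).
- Our Lemma 3 adapts the ridge identity of Zhdanov and Kalnishkan (2013) and the telescoping argument of Angelopoulos, Jordan, and Tibshirani (2025).
- Lemma 4 is the sufficiency argument of Mangasarian (1966) with the errors left in. Den Haan and Marcet (1994) use the orthogonality of Euler errors to test numerical solutions.
- Our equilibrium concept follows Duffie, Geanakoplos, Mas-Colell, and McLennan (1994). The proof of Theorem 4 uses supporting prices in the manner of Weitzman (1973).

To our knowledge, no earlier theorem shows that a regression-based rule approaches equilibrium in a general class of nonlinear dynamic economies without a stability hypothesis.

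### 2.2 Shadow-price learning

An agent has state $x_t\in X\subset\mathbb R^n$ and control $u_t\in U$. She takes prices $p_t$ and shocks $s_t$ as given and wishes to maximize $E\sum_{t\ge0}\beta^t r(x_t,u_t,p_t,s_t)$, where $0<\beta<1$, subject to

$$x_{t+1}=g(x_t,u_t,p_t,s_t).\tag{1}$$

The state $x_{t+1}$ is measured before the shock $s_{t+1}$ arrives. The agent knows her own $r$ and $g$. She knows neither the law of the shocks nor how prices are determined.

Let $h_t$ be her forecast of tomorrow's shadow price, and put

$$\mathcal H(x,u,p,s,h)=r(x,u,p,s)+\beta\,h\cdot g(x,u,p,s).$$

Following EM, her decision and her perceived shadow price satisfy

$$u_t\in\arg\max_{u\in U}\mathcal H(x_t,u,p_t,s_t,h_t),\tag{2}$$

$$\lambda_t=\mathcal H_x(x_t,u_t,p_t,s_t,h_t).\tag{3}$$

Her forecast error is $f_{t+1}=\lambda_{t+1}-h_t$.

In EM, $h_t$ is a linear function of the expected state $x_{t+1}$, and the agent solves for $h_t$ and $u_t$ jointly. We keep the joint solution and enlarge the set of regressors.

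To see why this matters, suppose that the control is interior and that $g_u$ has full row rank. Then (2) gives $\beta h_t=-(g_ug_u')^{-1}g_ur_u$. However beliefs evolve, the forecast is a *fixed* function of $(x_t,u_t,p_t,s_t)$: it equals a marginal cost. For any function $G_t$ of the agent's observations and any number $\eta$, the corrected forecast $h_t+\eta G_t$ is then another fixed function of those observations, and

$$|\lambda_{t+1}-h_t|^2-|\lambda_{t+1}-h_t-\eta G_t|^2=2\eta\,f_{t+1}\cdot G_t-\eta^2|G_t|^2.\tag{4}$$

If the regression does as well as every fixed function, the left side has a nonpositive long-run average. Taking $\eta$ small, of either sign, forces the average of $f_{t+1}\cdot G_t$ to zero.

At a corner, or without the rank condition, the decision need not reveal the forecast. We cover these cases by counting $h_t$ itself among the agent's observations.

## 3 Learning an equilibrium

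### 3.1 The economy

There are $N$ agents. Agent $i$ has her own $X^i,U^i,r^i,g^i$ and $\beta_i$, and we drop the index when discussing one agent. When discussing the economy, $x,u,h,\lambda$ denote the stacked vectors. Prices lie in $P$ and shocks in $S$. Market clearing takes the form

$$p_t\in\mathcal P(x_t,u_t,s_t).\tag{5}$$

We make three assumptions.

**GE.1:** The sets $X^i$, $U^i$ and $P$ are nonempty compact convex subsets of Euclidean spaces, and $S$ is a compact metric space. The map $g^i$ takes values in $X^i$. The functions $r^i$ and $g^i$, and their derivatives in $(x,u)$, are jointly continuous.

**GE.2:** There is a nonempty compact convex set $\Lambda^i$ such that, for all $h\in\Lambda^i$ and all $(p,s)$, the function $\mathcal H^i$ is concave in $(x,u)$ and $\mathcal H^i_x$ takes values in $\Lambda^i$.

**GE.3:** The shocks are Markov, with a weakly continuous transition kernel $\pi(s,\cdot)$. The correspondence $\mathcal P$ has a closed graph and nonempty convex values in $P$.

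GE.2 holds, for example, if $r$ is concave and $g$ is affine in $(x,u)$ with $\beta\|g_x\|\le b<1$. One can then take $\Lambda$ to be the ball of radius $\max|r_x|/(1-b)$.

Condition (5) covers inverse demand curves, competitive factor prices, tax and policy rules, and externalities. It also covers an auctioneer who maximizes the value of excess demand over $P$, in which case excess demand is zero unless a price bound binds.

Write $z_t=(s_t,p_t,x_t,u_t,h_t)$ for the outcome at date $t$. It lies in the compact product space $Z$. Agent $i$ observes a signal $o^i_t=\omega^i(z_t)$, where $\omega^i$ is a continuous map from $Z$ onto a compact metric space $O^i$.

The signal always lists her own $(x^i_t,u^i_t,h^i_t)$, the prices $p_t$, and the components of $s_t$ that enter $r^i$ and $g^i$. It may list more. Information is *public* if $o^i_t=z_t$ for every $i$. The agent's history is $o^t=(o_t,o_{t-1},\dots)\in O^{\mathbb N}$, with the product topology. Outcomes before date 0 are fixed arbitrarily.

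A *path* is a process $(z_t)_{t\ge0}$ in $Z$ that satisfies (1), (2) and (5), and is adapted to a filtration under which $s_{t+1}$ has conditional law $\pi(s_t,\cdot)$. Shadow prices are defined by (3).

### 3.2 Real-time shadow-price learning

The agent's regressors are $\phi_t=\phi(o^t)$, where $\phi:O^{\mathbb N}\to\ell^2$ is continuous and $|\phi|\le1$. Her beliefs are a linear map $H_t:\ell^2\to\mathbb R^n$, measured in the Hilbert–Schmidt norm. She forecasts

$$h_t=\operatorname{proj}_\Lambda(H_t\phi_t).\tag{6}$$

The projection keeps the forecast in a set known in advance to contain every shadow price. It uses no knowledge of the equilibrium, and the coefficients $H_t$ are never restricted or reset.

As in EM, beliefs at date $t$ use shadow prices only through date $t-1$. Starting from any $H_0=H_1$, the agent uses either recursive least squares,

$$H_t=\arg\min_H\Big\{\|H-H_0\|^2+\sum_{\tau=0}^{t-2}|\lambda_{\tau+1}-H\phi_\tau|^2\Big\},\tag{LS}$$

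or the stochastic gradient rule

$$H_{t+1}=H_t+\gamma_tf_t\phi_{t-1}',\qquad\gamma_t=\kappa t^{-\vartheta},\quad\kappa>0,\quad0\le\vartheta<1.\tag{SG}$$

The case $\vartheta=0$ is constant-gain learning. A *temporary equilibrium* solves (2), (5) and (6) jointly for all agents.

**Lemma 1** *Under GE.1–GE.3 a temporary equilibrium exists for every history, state, shock and profile of beliefs, and it can be selected measurably. Hence paths on which each agent uses (LS) or (SG) exist.*

Temporary equilibrium need not be unique. All our results hold for every selection.

Let $\mathcal C$ be the space of continuous maps $O^{\mathbb N}\to\mathbb R^n$, and let $\mathcal C_0$ be the subspace of maps that depend only on the current signal. The regressors are *complete* if every member of $\mathcal C$ is a uniform limit of maps $H\phi$. They are *currently complete* if this is true of every member of $\mathcal C_0$.

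For Euclidean signals, suitably weighted monomials in current and lagged signals are complete, by the Stone–Weierstrass theorem. So are the regressors associated with the Gaussian kernel $\exp(-\sum_k2^{-k}|o_{t-k}-\tilde o_{t-k}|^2)$. Under both rules $H_t-H_0$ is a finite combination of past regressors, so the updates require only kernel evaluations.

We use only one property of these rules.

**Definition.** The agent's forecasts are *accurate* along a sequence of signals if, for every $F\in\mathcal C$,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big(|\lambda_{t+1}-h_t|^2-|\lambda_{t+1}-F(o^t)|^2\Big)\le0.\tag{7}$$

They are *currently accurate* if (7) holds for every $F\in\mathcal C_0$.

**Lemma 2** *Forecasts are accurate if and only if, for every $G\in\mathcal C$,*

$$\frac1T\sum_{t<T}f_{t+1}\cdot G(o^t)\to0.\tag{8}$$

*The same equivalence holds for current accuracy and $\mathcal C_0$. If either condition holds uniformly over a set of sequences, so does the other.*

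**Lemma 3** *Assume GE.1 and GE.2. With complete regressors, (LS) and (SG) are accurate, uniformly over all sequences of signals that the agent can encounter. With currently complete regressors they are currently accurate, with the same uniformity.*

Lemma 3 requires neither stationarity nor a nonsingular moment matrix.

### 3.3 The agent's problem

Forecast errors bound the gain from any change of plan.

**Lemma 4** *Assume GE.1 and GE.2, and let (1)–(3) hold for $t\ge0$ with $h_t\in\Lambda$. Take any controls $\hat u_t\in U$, and set $\hat x_0=x_0$ and $\hat x_{t+1}=g(\hat x_t,\hat u_t,p_t,s_t)$. Then*

$$\sum_{t\ge0}\beta^t\big[r(\hat x_t,\hat u_t,p_t,s_t)-r(x_t,u_t,p_t,s_t)\big]\le\sum_{t\ge0}\beta^{t+1}f_{t+1}\cdot(\hat x_{t+1}-x_{t+1}).\tag{9}$$

Let $\psi:X\times O^{\mathbb N}\to U$ be a continuous decision rule. Write $\Gamma_t(\psi)$ for the realized gain, discounted to date $t$, from switching at $t$ to $\hat u_\tau=\psi(\hat x_\tau,o^\tau)$ for all $\tau\ge t$. Prices and signals are held fixed, as is appropriate for a price taker.

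**Theorem 1 (Asymptotic optimality at arbitrary prices)** *Assume GE.1 and GE.2 for one agent, and let prices and shocks follow any sequence. If her forecasts are accurate then, for every continuous rule $\psi$ and every continuous weight $a\ge0$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}a(o^t)\,\Gamma_t(\psi)\le0.$$

*Under (LS) or (SG) with complete regressors, the average is below any given $\eta>0$ after a date that depends only on $\eta$, $\psi$, $a$ and her own problem, signal space and learning rule.*

The weight lets the agent choose the circumstances in which to switch. The theorem allows structural change of any kind, including the change caused by other agents' learning.

### 3.4 Market equilibrium

Let $\mathcal F^i_t=\sigma(o^i_\tau:\tau\le t)$.

**Definition.** A *stationary REE* is a shift-invariant probability $\mu$ on $Z^{\mathbb Z}$ with the following properties.

- **E1.** Given $(z_\tau)_{\tau\le t}$, the shock $s_{t+1}$ has law $\pi(s_t,\cdot)$.
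- **E2.** Conditions (1), (2) and (5) hold almost surely at all dates.
- **E3.** Forecasts are rational: $h^i_t=E_\mu[\lambda^i_{t+1}\mid\mathcal F^i_t]$ for each $i$.
- **E4.** Plans are optimal: $(u^i_t)_{t\ge0}$ maximizes $E_\mu[\sum_{t\ge0}\beta_i^tr^i\mid\mathcal F^i_0]$ among all $(\mathcal F^i_t)$-adapted plans that start from $x^i_0$, taking prices, shocks and signals as given.

The definition allows sunspots. With public information they are commonly observed. Otherwise they may be observed imperfectly, as in Maskin and Tirole (1987).

The *empirical distribution* of a path is

$$\mu_T=\frac1T\sum_{t<T}\delta_{(z_{t+\tau})_{\tau\in\mathbb Z}}.$$

It records the frequency of every finite stretch of outcomes. Since $Z^{\mathbb Z}$ is compact, every subsequence of $(\mu_T)$ has a weak limit point.

**Theorem 2 (Global convergence of SP-learning)** *Assume GE.1–GE.3. Let each agent use (LS) or (SG) with complete regressors, or any other rule that is almost surely accurate. Then, for all initial states and beliefs and on every path, almost surely every limit point of $\mu_T$ is a stationary REE. Thus the distance from $\mu_T$ to the set of stationary REE tends to zero.*

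The theorem places no restriction on the sign or strength of the feedback from beliefs to prices. It can avoid doing so because E1–E3 are linear restrictions on $\mu$. The shock process enforces the first, temporary equilibrium enforces the second, and each agent's regression enforces her part of the third. Together they imply E4. The dynamics of the coefficients $H_t$ never have to be solved.

**Corollary 1 (Determinacy implies learnability)** *In the setting of Theorem 2, suppose there is a continuous function $\Psi$ such that $(p_0,u_0)=\Psi(x_0,s_0)$ almost surely in every stationary REE. Then, almost surely,*

$$\frac1T\sum_{t<T}\big|(p_t,u_t)-\Psi(x_t,s_t)\big|\to0.$$

Equivalently, the deviation from the equilibrium law tends to zero along a set of dates of density one.

## 4 Extensions

### 4.1 Regressions without lags

When information is public, agents can regress on current variables alone.

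**Theorem 3** *Assume GE.1–GE.3 and public information. Suppose that each agent's forecasts are almost surely currently accurate. Then, almost surely, every limit point of the empirical distribution of $(z_t,z_{t+1})$ is the two-period law of a stationary REE under which $z_t$ is a Markov chain.*

The limits are stationary Markov equilibria on an enlarged state space, of the kind studied by Duffie, Geanakoplos, Mas-Colell, and McLennan (1994). Here the enlargement includes the forecasts of shadow prices.

### 4.2 Efficiency with dispersed information

Theorem 2 makes each agent optimal given her own information. If she cannot see the states of others, this does not by itself imply efficiency. The usual proof of the first welfare theorem has each agent imitate her part of the planner's policy, and that policy depends on all the states. We now show that she does not need to see them.

Call the economy a *surplus economy* if the following conditions hold.

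- All agents have the same $\beta$, and $g^i$ does not depend on $p$.
- Returns are $r^i=p\cdot q^i(x^i,u^i,s)-c^i(x^i,u^i,s)$, where net supply $q^i$ and cost $c^i$ are continuous.
- There is a continuous benefit function $B(Q,s)$ such that every $p\in\mathcal P(x,u,s)$ is a supergradient of $B(\cdot,s)$ at $Q=\sum_iq^i$.

This is the setting of Lucas and Prescott (1971), with many goods and heterogeneous agents. Let $\bar r=B(\sum_iq^i,s)-\sum_ic^i$ be the surplus. Let $V$ be the value function of a fully informed planner who maximizes expected discounted surplus, and put $W(y,s)=\int V(y,s')\,\pi(s,ds')$. Define

$$\ell_t=V(x_t,s_t)-\bar r(x_t,u_t,s_t)-\beta W(x_{t+1},s_t)\ge0,$$

$$D_t=\max_{x'}\big[V(x',s_t)-V(x_t,s_t)-\lambda_t\cdot(x'-x_t)\big]\ge0.$$

The first quantity is the surplus lost through the decisions taken at date $t$. The second vanishes exactly when the perceived shadow prices support the planner's value function.

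We say that *persistent shocks are public* if every signal includes a continuous statistic $v_t=v(s_t)$, and $\pi(s,\cdot)$ depends on $s$ only through $v(s)$. Serially independent shocks may remain private.

We say that *capital is traded* if, for each $i$, the control is $u^i=(y^i,\tilde u^i)\in X^i\times\tilde U^i$, the transition is $g^i=y^i$, and $y^i$ enters $r^i$ only through a term $-\rho^i\cdot y^i$, where $\rho^i$ is a subvector of $p$.

**Theorem 4 (A first welfare theorem under learning)** *Consider a surplus economy that satisfies GE.1–GE.3 and in which persistent shocks are public. Suppose that either*

*(a) every agent's signal includes all current forecasts $h_t$, or*

*(b) capital is traded.*

*If each agent's forecasts are almost surely currently accurate then, almost surely,*

$$\frac1T\sum_{t<T}(\ell_t+D_t)\to0.$$

*If the planner's optimal control $u^*(x,s)$ is unique at every $(x,s)$, then also $\frac1T\sum_{t<T}|u_t-u^*(x_t,s_t)|\to0$ almost surely.*

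In case (b) each agent needs to regress only on her own current variables, current prices and $v_t$. The theorem holds for every $\beta\in(0,1)$ and assumes no turnpike property. With one agent and no prices, case (a) gives global asymptotic optimality, in time average, for nonlinear problems that satisfy our assumptions.

### 4.3 The relation to E-stability

Take two agents with public information and no shocks. Let $X^i=U^i=\Lambda^i=[-3,3]$ and $P=[-3,3]^2$, and set

$$r^i=p^ix^i-\tfrac\beta2(u^i)^2,\qquad g^i=u^i,\qquad p=\frac{Mx}{\max(1,|x|)},\qquad M=\begin{pmatrix}2&-1\\1&2\end{pmatrix}.$$

GE.1–GE.3 hold. Conditions (2) and (3) reduce to $u_t=h_t$ and $\lambda_t=p_t$.

**Proposition 1** *In this economy:*

1. *The only stationary REE is the steady state at zero. Under (LS) or (SG) with complete regressors, $\frac1T\sum_{t<T}|u_t|\to0$ from all initial beliefs.*
2. *This steady state is E-unstable under the perceived law of motion $p_{t+1}=a+Ap_t$.*
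3. *There are forecasts with $|u_t|=1$ at all dates whose long-run mean squared error is lower than that of every fixed continuous function of the predetermined variables $(x_t,p_t,z_{t-1},z_{t-2},\dots)$.*

Parts 1 and 2 exhibit an equilibrium that repels conventional autoregressive learning and is learned globally here. Part 3 shows that accuracy must be measured against rules that use current decisions. Good forecasting relative to predetermined data is not enough.

## 5 Application 1: An incomplete-markets economy

Consider the economy of Krusell and Smith (1998) with $N$ households. Household $i$ holds capital $x^i\in[\underline x,\bar x]$, where $\underline x>0$, and chooses next period's holding $u^i$ in the same interval. Its return is

$$r^i=\mathcal U^i(Rx^i+we^i-u^i).$$

Labor endowments $e^i_t>0$ and aggregate productivity follow a finite Markov chain. The gross return $R$ and the wage $w$ are determined competitively by a Cobb–Douglas technology, evaluated at average capital and labor.

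We take $\mathcal U^i$ to be increasing, concave and continuously differentiable on all of $\mathbb R$. An example is isoelastic utility continued linearly below a small consumption level, which amounts to giving households a costly emergency source of consumption. This continuation and the bounds on holdings are the changes that compactness requires.

GE.1–GE.3 hold with $P$ a rectangle containing all possible factor prices and $\Lambda^i=[0,\max R\,\mathcal U^{i\prime}]$. Theorems 1 and 2 therefore give the following result.

**Proposition 2** *Let each household observe only prices and its own variables, and let it use (LS) or (SG) with complete regressors. Then, almost surely, every limit point of $\mu_T$ is a stationary REE for this information structure. For a given household, the date in Theorem 1 can be chosen independently of $N$, provided that endowments and productivity stay in fixed compact positive ranges.*

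The last statement holds because $P$, and hence the household's signal space, can then be chosen independently of $N$.

Moll (2025) objects that rational expectations in such models require households to forecast the wealth distribution. Here they never observe it. In the limit, each household's saving is nevertheless optimal under the equilibrium law of prices, given its own observations. We do not claim that observing the distribution would be of no further value.

## 6 Application 2: Investment under uncertainty

We return to the market that EM simulate with identical firms and a linear technology. Let there be $N$ firms with a common discount factor. Firm $i$ has installed capital $x^i$ and invests $u^i\in[\underline I,\bar I]$, where $\underline I>0$. Its output, return and transition are

$$q^i=(x^i+\mu_iu^i)^{\alpha_i},\qquad r^i=pq^i-(J+e^i)u^i-\tfrac{\chi_i}2(u^i)^2,$$

$$g^i=(1-\delta_i)x^i+(1-\delta_i\mu_i)u^i.$$

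Here $0<\alpha_i\le1$, $\chi_i>0$ and $\delta_i,\mu_i\in(0,1)$. The cost shocks $e^i_t$ are bounded and i.i.d. over time. The price is

$$p=\max\Big\{0,\ a_0-\frac{a_1}N\sum_iq^i+v\Big\},\qquad a_1>0,$$

where $v_t$ is a stable first-order autoregression with bounded i.i.d. innovations.

The interval $X^i=\delta_i^{-1}(1-\delta_i\mu_i)[\underline I,\bar I]$ is invariant, and we assume that it contains the initial capital stock. GE.2 holds with $\Lambda^i=[0,\ \max(p\,q^i_x)/(1-\beta(1-\delta_i))]$.

**Proposition 3** *Suppose that each firm observes $v_t$ and all current forecasts, in addition to the price and its own variables. Let it use (LS) or (SG) with currently complete regressors. Then the surplus-maximizing investment rule $u^*$ is unique and, from any initial beliefs, $\frac1T\sum_{t<T}|u_t-u^*(x_t,s_t)|\to0$ almost surely.*

The rule $u^*$ describes the full-information competitive equilibrium of Lucas and Prescott (1971). A firm's discounted forecast is its marginal $q$, so the informational assumption is that these valuations are public. Firms may differ in technology, regressors, estimators and gains.

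## 7 Conclusion

In compact concave economies, an agent who forecasts her own shadow prices as well as any fixed continuous function of her observations also learns to optimize. If all agents do so and markets clear each period, long-run frequencies approach those of rational expectations equilibria. Least squares with complete regressors meets this standard on every path, and E-stability plays no part in the argument.

The burden falls on the temporary equilibrium, which must reconcile forecasts, decisions and prices within each period. We have not modeled how that happens. It also remains open which equilibrium is selected when there are several, whether least squares converges date by date, and what can replace compactness as a guarantee of transversality.

## Appendix A: Proofs

**Proof of Lemma 1.** By concavity, (2) is equivalent to

$$\mathcal H_u\cdot(u'-u)\le0\quad\text{for all }u'\in U,\tag{10}$$

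and hence to $u=\operatorname{proj}_U(u+\mathcal H_u)$. Fix the past, the beliefs, $x$ and $s$. Temporary equilibria are the fixed points of the correspondence

$$(u,h,p)\mapsto\Big\{\big(\operatorname{proj}_{U^i}(u^i+\mathcal H^i_u)\big)_i\Big\}\times\Big\{\big(\operatorname{proj}_{\Lambda^i}H^i\phi^i(\omega^i(z),o^{i,t-1})\big)_i\Big\}\times\mathcal P(x,u,s).$$

It maps a compact convex set into itself, and it has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

The set of fixed points lies in a fixed compact set and has a closed graph in the parameters, which range over a Polish space. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. ■

**Proof of Lemma 2.** Since $h_t$ is part of the current signal, the map $o^t\mapsto h_t$ belongs to $\mathcal C_0\subset\mathcal C$. Given $G$ and $\eta>0$, apply (7) to $F=h+\eta G$. By (4),

$$\limsup_T\frac1T\sum_{t<T}f_{t+1}\cdot G(o^t)\le\frac\eta2\sup|G|^2.$$

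Let $\eta\to0$ and repeat with $-G$ to obtain (8). Conversely, given $F$, use (4) with $\eta=1$ and $G=F-h$. Both arguments preserve the class of functions and uniformity. ■

**Proof of Lemma 3.** Let $b$ be the diameter of $\Lambda$ and let $\bar\lambda=\max_{\Lambda}|\lambda|$. By GE.2 and (6), both $\lambda_t$ and $h_t$ lie in $\Lambda$.

*Step 1: the least-squares recursion.* Put $\hat H_t=H_{t+1}$, the estimate based on the pairs $(\phi_\tau,\lambda_{\tau+1})$ with $\tau<t$. Let $m_t$ be the corresponding minimum of the criterion, so that $m_0=0$. Define

$$\Sigma_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau',\qquad d_t=\phi_t'\Sigma_t^{-1}\phi_t\in[0,1],\qquad e_t=\lambda_{t+1}-\hat H_t\phi_t.$$

The criterion equals $m_t+\operatorname{tr}[(H-\hat H_t)\Sigma_t(H-\hat H_t)']$. Adding one observation and minimizing gives

$$\hat H_{t+1}=\hat H_t+e_t\phi_t'\Sigma_{t+1}^{-1},\qquad m_{t+1}=m_t+\frac{|e_t|^2}{1+d_t},\tag{11}$$

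where we have used $\Sigma_{t+1}^{-1}\phi_t=\Sigma_t^{-1}\phi_t/(1+d_t)$. Evaluating the criterion at $H_0$ gives $m_T\le(\bar\lambda+\|H_0\|)^2T$.

*Step 2: $L_T=\sum_{t<T}d_t$ is $o(T)$, uniformly.* We have

$$d_t=\min_{a\in\mathbb R^t}\Big\{|a|^2+\Big|\phi_t-\sum_{\tau<t}a_\tau\phi_\tau\Big|^2\Big\}.$$

Partition the compact set $\phi(O^{\mathbb N})$ into $n(\eta)$ cells of diameter at most $\eta$. Suppose that the cell containing $\phi_t$ has been visited $k\ge1$ times before. Giving weight $1/k$ to each earlier visit shows that $d_t\le1/k+\eta^2$. Therefore

$$L_T\le n(\eta)(2+\log T)+\eta^2T\quad\text{for every }\eta>0.$$

*Step 3: accuracy of (LS).* Let $h_t^\circ=\operatorname{proj}_\Lambda(\hat H_t\phi_t)$. Projection is nonexpansive and fixes $\lambda_{t+1}$, so $|\lambda_{t+1}-h^\circ_t|\le\min(|e_t|,b)$. Hence

$$|\lambda_{t+1}-h_t^\circ|^2\le\frac{|e_t|^2}{1+d_t}+b^2d_t.$$

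Next, $h_0=h_0^\circ$. For $t\ge1$, (11) and the Cauchy–Schwarz inequality for the form $\Sigma_t^{-1}$ give

$$|h_t-h_t^\circ|\le|e_{t-1}|\,|\phi_{t-1}'\Sigma_t^{-1}\phi_t|\le|e_{t-1}|\sqrt{\frac{d_{t-1}}{1+d_{t-1}}}\sqrt{d_t}.$$

Since $d_{t-1}\le1$, a second application of Cauchy–Schwarz gives $\sum_{t<T}|h_t-h^\circ_t|\le\sqrt{m_TL_T}$. Also $|f_{t+1}|^2\le|\lambda_{t+1}-h_t^\circ|^2+2b|h_t-h_t^\circ|$. Thus

$$\sum_{t<T}|f_{t+1}|^2\le m_T+b^2L_T+2b\sqrt{m_TL_T}=m_T+o(T),$$

uniformly over sequences.

Given $F$ in the relevant class and $\eta\in(0,1)$, choose $H$ with $\sup|F-H\phi|\le\eta$. Then

$$m_T\le\|H-H_0\|^2+\sum_{t<T}|\lambda_{t+1}-F(o^t)|^2+\eta\,(2\bar\lambda+2\sup|F|+1)\,T.$$

Since $\eta$ is arbitrary, (7) holds uniformly.

*Step 4: accuracy of (SG).* Since $\lambda_t\in\Lambda$, the projection in (6) satisfies $f_t\cdot(H_{t-1}\phi_{t-1}-h_{t-1})\le0$. Also $\|H_t-H_{t-1}\|\le\kappa b$. So $f_t\cdot H_t\phi_{t-1}\le b\bar\lambda+\kappa b^2$, and

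$$\|H_{t+1}\|^2\le\|H_t\|^2+\gamma_t(2b\bar\lambda+3\kappa b^2).$$

It follows that $\|H_t\|=O(t^{(1-\vartheta)/2})$. The sequence $1/\gamma_t$ is nondecreasing, so summation by parts gives

$$\Big\|\sum_{t=1}^Tf_t\phi_{t-1}'\Big\|=\Big\|\sum_{t=1}^T\frac{H_{t+1}-H_t}{\gamma_t}\Big\|\le\frac2{\gamma_T}\max_{t\le T+1}\|H_t\|=O\big(T^{(1+\vartheta)/2}\big).$$

This is $o(T)$ uniformly. Hence (8) holds uniformly for $G=H\phi$, and by approximation for every $G$ in the relevant class. Lemma 2 completes the proof. ■

**Proof of Lemma 4.** Concavity of $\mathcal H$, together with (3) and (10), gives

$$\mathcal H(x',u',p_t,s_t,h_t)-\mathcal H(x_t,u_t,p_t,s_t,h_t)\le\lambda_t\cdot(x'-x_t)\tag{12}$$

for all $(x',u')\in X\times U$. Put $\Delta_t=\hat x_t-x_t$. By (12), the bracket on the left of (9) is at most $\lambda_t\cdot\Delta_t-\beta h_t\cdot\Delta_{t+1}$. Multiply by $\beta^t$ and sum. The series converge absolutely because all variables are bounded. Since $\Delta_0=0$, regrouping gives (9). ■

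**Proof of Theorem 1.** Let $\hat x_{t,k}$ be the state at date $t+k$ after a switch at $t$, so that $\hat x_{t,0}=x_t$. The signal contains $x_t$, $u_t$ and the other arguments of $g$. By induction on $k$,

$$a(o^t)(\hat x_{t,k+1}-x_{t+k+1})=G_k(o^{t+k})$$

for some $G_k\in\mathcal C$ that does not depend on $t$, with $|G_k|\le\sup a\cdot\operatorname{diam}X$. Lemma 4 gives

$$\frac1T\sum_{t<T}a(o^t)\Gamma_t(\psi)\le\sum_{k\ge0}\beta^{k+1}\,\frac1T\sum_{t<T}f_{t+k+1}\cdot G_k(o^{t+k}).$$

The terms with $k\ge K$ contribute $O(\beta^K)$. For each $k<K$, the inner average differs from the average in (8) by $O(k/T)$, so it tends to zero by Lemma 2. Now let $K\to\infty$. Under (LS) or (SG), each step is uniform by Lemma 3. ■

The remaining theorems rest on the following lemma.

**Lemma 5** *Assume GE.1–GE.3, and suppose that all forecasts are almost surely currently accurate. Then, almost surely, every limit point $\mu$ of $\mu_T$ is shift invariant, satisfies E1 and E2, and satisfies $E_\mu[f^i_1\mid o^i_0]=0$ for every $i$. If the forecasts are almost surely accurate, $\mu$ also satisfies E3.*

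**Proof.** The measure $\mu_T$ and its shift differ by at most $2/T$ in total variation, so $\mu$ is shift invariant.

Conditions (1), (2) and (5) at date 0 define a closed subset of $Z^{\mathbb Z}$. It has $\mu_T$-measure one for every $T$, and hence $\mu$-measure one. Shift invariance gives E2.

Write $z^t=(z_t,z_{t-1},\dots)$. For continuous real functions $a$ and $c$, the variables

$$a(z^t)\Big[c(s_{t+1})-\int c\,d\pi(s_t,\cdot)\Big]$$

are bounded martingale differences along the path. Their averages tend to zero almost surely. By separability, this holds outside a single null set for all $a$ and $c$. By GE.3 the displayed expression is continuous on $Z^{\mathbb Z}$, so its mean under every limit point is zero. Continuous functions determine finite signed measures on a compact metric space, and E1 follows.

Finally, $f^i_1\cdot G(o^{i,0})$ is continuous on $Z^{\mathbb Z}$. By Lemma 2 it has $\mu$-mean zero for all $G\in\mathcal C_0$, which gives $E_\mu[f^i_1\mid o^i_0]=0$. Under accuracy the same holds for all $G\in\mathcal C$, which gives $E_\mu[f^i_1\mid\mathcal F^i_0]=0$. Since $h^i_0$ is $\mathcal F^i_0$-measurable, this is E3. ■

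**Proof of Theorem 2.** By Lemmas 3 and 5, it remains to show that E2 and E3 imply E4.

Let $(\hat u_t)$ be a plan adapted to $(\mathcal F^i_t)$. Both $\hat x_{t+1}$ and $x^i_{t+1}$ are bounded and $\mathcal F^i_t$-measurable, by (1) and the content of the signal. By E2, inequality (9) holds $\mu$-almost surely. By E3, each term on its right side has zero expectation given $\mathcal F^i_t$, and hence given $\mathcal F^i_0$. Dominated convergence gives E4.

The statement about distance follows from the weak compactness of the set of probabilities on $Z^{\mathbb Z}$. ■

**Proof of Corollary 1.** The function $|(p_0,u_0)-\Psi(x_0,s_0)|$ is continuous and has mean zero under every limit point of $\mu_T$. By compactness, its $\mu_T$-mean tends to zero. ■

**Proof of Theorem 3.** Let $\nu$ be a limit point of the empirical distribution of pairs. Passing to a subsequence, $\nu$ is the law of $(z_0,z_1)$ under a limit point $\mu$ of $\mu_T$. Its two marginals agree, so there is a stationary Markov chain on $Z$ with two-period law $\nu$.

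E2 restricts only consecutive pairs, so it holds for this chain. By Lemma 5, under $\nu$ the law of $s_1$ given $z_0$ is $\pi(s_0,\cdot)$, and $E[f^i_1\mid z_0]=0$. The Markov property extends both statements to conditioning on the whole past, which gives E1 and E3. E4 follows as in the proof of Theorem 2. ■

**Proof of Theorem 4.** The planner's Bellman operator is a contraction on continuous functions. Hence $V$ and $W$ are continuous, and

$$V(x,s)=\max_u\big[\bar r(x,u,s)+\beta W(g(x,u,s),s)\big].$$

Fix a limit point $\mu$ with the properties in Lemma 5. All expectations below are taken under $\mu$.

*Step 1: a public supporting price.* Put $\bar h^i=h^i_0$ in case (a) and $\bar h^i=\rho^i_0/\beta$ in case (b). In either case the whole vector $\bar h$ is a function of each agent's current signal. We claim that (12) holds at date 0 with $\bar h^i$ in place of $h^i_0$, and that

$$(h^i_0-\bar h^i)\cdot(y-x^i_1)\le0\quad\text{for all }y\in X^i.\tag{13}$$

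In case (a) both claims are immediate. In case (b), (13) is the $y$-block of (10), divided by $\beta$. Moreover, replacing $h_0^i$ by $\bar h^i$ makes $\mathcal H^i$ independent of $y^i$ and leaves its derivatives in $(x^i,\tilde u^i)$ unchanged. So the derivation of (12) still applies.

Since $p_0$ is a supergradient of $B$, any change in $\bar r$ is at most the corresponding change in $\sum_ir^i$ at prices $p_0$. Summing (12) over agents therefore gives, for all $(x',u')$,

$$\bar r(x',u',s_0)+\beta\bar h\cdot g(x',u',s_0)-\lambda_0\cdot x'\le\bar r(x_0,u_0,s_0)+\beta\bar h\cdot x_1-\lambda_0\cdot x_0.\tag{14}$$

*Step 2: today's gap.* The function $W(y,s_0)$ depends on $s_0$ only through $v_0$. Let $\zeta=\zeta(\bar h,v_0)$ be a Borel selection of maximizers of $W(y,s_0)-\bar h\cdot y$ over $\prod_iX^i$, and put

$$\bar D=W(\zeta,s_0)-W(x_1,s_0)-\bar h\cdot(\zeta-x_1).$$

Take any $x'$, let $u'$ be optimal for the planner at $(x',s_0)$, and write $y'=g(x',u',s_0)$. By (14) and the definition of $\zeta$,

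$$\begin{aligned}V(x',s_0)-\lambda_0\cdot x'&=\big[\bar r(x',u',s_0)+\beta\bar h\cdot y'-\lambda_0\cdot x'\big]+\beta\big[W(y',s_0)-\bar h\cdot y'\big]\\&\le\bar r(x_0,u_0,s_0)+\beta W(x_1,s_0)-\lambda_0\cdot x_0+\beta\bar D.\end{aligned}$$

Maximizing over $x'$ and rearranging gives

$$\ell_0+D_0\le\beta\bar D.\tag{15}$$

*Step 3: tomorrow's gap.* Taking $x'=\zeta$ in the definition of $D_1$ gives

$$D_1\ge V(\zeta,s_1)-V(x_1,s_1)-\lambda_1\cdot(\zeta-x_1).$$

Both $\zeta$ and $x_1$ are functions of $z_0$. By E1, the first two terms on the right have expectation $E[W(\zeta,s_0)-W(x_1,s_0)]$.

For each $i$, the vector $\zeta^i-x^i_1$ is a bounded Borel function of $o^i_0$ alone. By Lemma 5, $E[\lambda_1\cdot(\zeta-x_1)]=E[h_0\cdot(\zeta-x_1)]$. By (13), this is at most $E[\bar h\cdot(\zeta-x_1)]$. Therefore $ED_1\ge E\bar D$.

*Step 4: conclusion.* Stationarity gives $ED_1=ED_0$. With (15) we obtain

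$$E\ell_0+(1-\beta)ED_0\le0.$$

Both variables are nonnegative, so both vanish $\mu$-almost surely. They are continuous functions of the outcomes, so their time averages tend to zero, as in the proof of Corollary 1.

If the optimal control is unique, it is continuous by Berge's theorem, and $\ell_0=0$ implies $u_0=u^*(x_0,s_0)$. The same argument then gives the last claim. ■

**Proof of Proposition 1.** In a stationary REE, $\lambda_1=Mu_0/\max(1,|u_0|)$ is known at date 0. So E3 gives $Mu_0=\max(1,|u_0|)\,u_0$. The eigenvalues of $M$ are $2\pm i$, so $u_0=0$. Corollary 1 completes part 1.

Under the perceived law in part 2, $u_t=a+Ap_t$ near the steady state, and the actual law is $p_{t+1}=M(a+Ap_t)$. The E-stability equation is $\frac d{d\tau}(a,A)=(M-I)(a,A)$. Its eigenvalues $1\pm i$ have positive real part.

For part 3, draw $h_t$ independently and uniformly from the unit circle. Then $\lambda_{t+1}=Mh_t$. Each agent's long-run mean squared error is $E[((M-I)h_t)_i^2]=1$. The variable $\lambda^i_{t+1}$ has mean zero and variance $5/2$, and it is independent of the predetermined variables. By the strong law for martingale differences, any continuous function of those variables has long-run mean squared error at least $5/2$, almost surely. ■

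**Proof of Proposition 3.** Let $B(Q,s)$ be the integral of the inverse demand curve from $0$ to $Q$. It is concave and nondecreasing, and its derivative is $p$. So the economy is a surplus economy. The law of $s_{t+1}=(v_{t+1},e_{t+1})$ depends on $s_t$ only through $v_t$, so persistent shocks are public.

The surplus $\bar r$ is concave in $(x,u)$ and strictly concave in $u$, and the transition is linear. Hence $V$ is concave in $x$ and the planner's optimal control is unique. Theorem 4(a) applies. ■
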